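\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{cite}

\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\rank}{rank}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\Sg}{\mathsf{S}_{\mathrm{greedy}}}
\newcommand{\So}{\mathsf{S}_{\mathrm{OPT}}}
\newcommand{\lg@}{}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\oa}{\overline{\alpha}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\huge A Short Proof of the Greedy Guarantee\\ for Non-submodular Visual Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the guarantee of Vafaee, Behzad, Siami, Carlone, and Jadbabaie for greedy feature selection under a Mean Squared Error (MSE) objective. Their theorem combines the factor $(1-e^{-\alpha\gamma})/\alpha$ with spectral bounds on the curvature $\alpha$ and the submodularity ratio $\gamma$. We derive the factor by showing that one potential never decreases, and we derive the spectral bounds from one matrix identity. As printed, however, the spectral bounds are false for information matrices of higher rank. We prove the whole theorem once the trace of each matrix is divided by its rank, which changes nothing in the rank-one case. We also prove the printed performance guarantee, with its constants unchanged and in every rank, under a condition that holds whenever there are at least three candidate features per frame of the horizon. Counterexamples show that both conditions are sharp.
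\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} robot that navigates with a camera and an Inertial Measurement Unit (IMU) usually detects more features than it can afford to track. In~\cite{carlone2019}, each feature is scored by the information it is predicted to supply over a short horizon, and a subset is chosen greedily. The authors of~\cite{vafaee2025} adopt the MSE as the objective. Their main result, Theorem~1, bounds the loss of the greedy choice in terms of two eigenvalues and a trace. It has a combinatorial part and a spectral part.

The combinatorial part is quoted from~\cite{bian2017}: greedy attains a fraction $(1-e^{-\alpha\gamma})/\alpha$ of the optimum. This factor unifies those of~\cite{nemhauser1978,conforti1984,das2011}. The difficulty is that greedy may pick elements of the optimal set, and curvature says nothing useful about such steps. Following~\cite{conforti1984}, the proof in~\cite{bian2017} sets up a linear program for every pattern of overlap and compares these programs by perturbing their optimal solutions.

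The closest earlier argument is in~\cite{neagu2026}, which avoids linear programs. As outlined in the main text of that paper, it solves a gap recursion by backward induction for runs that avoid the optimal set. A further induction over the missing optimal elements (Lemma~5 there) covers the other runs. That work also treats batches and obtains the finer factor of~\cite{bian2017} for a fixed budget, which we do not. We use the same principle: picking an optimal element leaves fewer missing ones, and this speeds up the later steps. Here the principle is built into the weight of a single potential, so that all runs are treated together and no recursion has to be solved. Time-varying weights also occur in the distorted greedy method of~\cite{harshaw2019}. Ours enter only the analysis.

The spectral part of~\cite{vafaee2025} adapts a bound for rank-one measurements from~\cite{bian2017} and relies on eigenvalue interlacing. Interlacing shifts indices by the rank of an update, whereas step~(i) in the appendix of~\cite{vafaee2025} shifts them by the number of features added. The curvature estimate has the same gap, and the resulting bounds are false. Bounds for arbitrary rank appear in~\cite{summers2019,chamon2017,kohara2020}. In particular, \cite{kohara2020} records $\gamma\ge q$ and $\alpha\le 1-q^2$, where $q$ is the ratio of the two extreme eigenvalues, and credits the first inequality to~\cite{chamon2017}.

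{\it Contributions}: In this paper,
\begin{itemize}
\item[-] we give a one-step potential proof of the combinatorial part for every monotone set function (Proposition~\ref{prop:greedy});
\item[-] we obtain the spectral part, with the rank correction, from the identity $B-A=A(A^{-1}-B^{-1})B$ (Lemma~\ref{lem:gain} and Theorem~\ref{thm:main});
\item[-] we recover the printed performance guarantee without the rank correction under a mild condition (Theorem~\ref{thm:printed});
\item[-] we show that the unrestricted statement is false, even for matrices generated by the IMU and vision models (Propositions~\ref{prop:sharp} and~\ref{prop:imu}).
\end{itemize}
The proof of the main theorem consists of Proposition~\ref{prop:greedy}, Lemma~\ref{lem:gain}, and a few lines that combine them. It uses no result from the papers above. Two proofs that it does not need are placed in the Appendix.

\section{Preliminaries and Problem Definition}

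\subsection{Notations}
We write $\preceq$ for the positive semidefinite order and $\|\cdot\|_2$ for the spectral norm. A projector is always an orthogonal projector. For a set function $f$, put
\[
f_{\sR}(\sS)\triangleq f(\sS\cup\sR)-f(\sS),\qquad f_l\triangleq f_{\{l\}}.
\]
For real $a$ and $b\ge0$, put
\begin{equation}\label{eq:Phi}
\Phi(a,b)\triangleq\int_0^b e^{-az}\,dz=\frac{1-e^{-ab}}{a},
\end{equation}
with $\Phi(0,b)=b$. The integral shows that $\Phi$ is nonincreasing in $a$, is increasing in $b$, and satisfies $\Phi(a,b)\ge b-ab^2/2$.

\subsection{Forward-simulation Optimization}
Let $\sU$ be a set of $N$ features. We are given a positive definite matrix $\Omega_\emptyset$ and nonzero positive semidefinite matrices $\Delta_l$, $l\in\sU$, of the same size. For a budget $1\le\kappa\le N$, the problem is
\begin{equation}\label{eq:problem}
\max_{|\sS|\le\kappa}\; f(\sS)\triangleq\tr\Omega_\emptyset^{-1}-\tr\Omega_{\sS}^{-1},
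\end{equation}
where $\Omega_{\sS}\triangleq\Omega_\emptyset+\sum_{l\in\sS}\Delta_l$. Inversion reverses $\preceq$, so $f$ is nondecreasing, and $f(\emptyset)=0$. Set
\[
m\triangleq\lambda_{\min}(\Omega_\emptyset),\qquad M\triangleq\lambda_{\max}(\Omega_{\sU}).
\]
Then $m<M$ and $mI\preceq\Omega_{\sS}\preceq MI$ for all $\sS$. The proofs of our guarantees need nothing more about the matrices. The two models below, taken from~\cite{carlone2019,vafaee2025}, serve only to interpret and test the hypotheses.

\subsection{IMU Model}
Each of the $T+1$ frames of the horizon carries a position, a velocity, and an accelerometer bias, so the matrices have size $9(T+1)$. For constant identity attitude and frame spacing $\tau$, the state evolves by
\begin{equation}\label{eq:imu}
(p,v,b)\mapsto\bigl(p+\tau v-\tfrac12\tau^2b,\;v-\tau b,\;b\bigr),
\end{equation}
plus known terms and independent noise. The matrix $\Omega_\emptyset$ is the information in these relations together with a prior on the first state.

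\subsection{Vision Model}\label{sec:vision}
A landmark seen in $n_l$ frames contributes
\[
\Delta_l=F_l^\top\bigl(I-E_l(E_l^\top E_l)^{-1}E_l^\top\bigr)F_l .
\]
Each view gives $F_l$ one $3\times3$ block, acting on the position of that frame. The block is the cross-product matrix of a unit bearing times a rotation. The matrix $E_l$ stacks the same blocks with the opposite sign and has rank three. Hence $F_l$ is a partial isometry of rank $2n_l$ whose range contains that of $E_l$. It follows that $\Delta_l$ is a projector of rank $2n_l-3$, supported on the $3(T+1)$ position coordinates.

\section{Approximation Methods}

\subsection{Greedy}
The greedy algorithm starts from $\sS_0=\emptyset$ and forms $\sS_{t+1}$ by adding to $\sS_t$ an element $j\notin\sS_t$ that maximizes $f_j(\sS_t)$, with ties broken arbitrarily. It returns $\Sg=\sS_\kappa$. An optimal set is denoted by $\So$.

\begin{definition}[Curvature~\cite{bian2017}]
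The curvature of a nondecreasing set function $f$ is the least $\alpha\in[0,1]$ such that $f_l(\sS')\ge(1-\alpha)f_l(\sS)$ whenever $\sS\subseteq\sS'\subseteq\sU\setminus\{l\}$.
\end{definition}

\begin{definition}[Submodularity ratio~\cite{das2011,bian2017}]
The submodularity ratio of $f$ is the greatest $\gamma\in[0,1]$ such that $\sum_{l\in\sR\setminus\sS}f_l(\sS)\ge\gamma f_{\sR}(\sS)$ for all $\sR,\sS\subseteq\sU$.
\end{definition}

The following statement is due to~\cite{bian2017}. The weight in our proof depends on the number of steps left per missing optimal element.

\begin{proposition}\label{prop:greedy}
For every nondecreasing set function $f$ with $f(\emptyset)=0$,
\[
f(\Sg)\ge\Phi(\alpha,\gamma)\,f(\So).
\]
\end{proposition}

\begin{proof}
By monotonicity there is an optimal set $\sO$ of size $\kappa$. Let $k_t=|\sO\setminus\sS_t|\ge\kappa-t$. Put $y_t=(\kappa-t)/k_t\in[0,1]$ for $t<\kappa$, and $y_\kappa=0$. The function $\psi(y)=\Phi(\alpha,\gamma y)$ is concave, with $0\le\psi(y)\le y$ and $\psi'=\gamma(1-\alpha\psi)$. With $p_t=\psi(y_t)$, define
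\[
V_t\triangleq(1-p_t)\,f(\sS_t)+p_t\,f(\sS_t\cup\sO).
\]
Since $V_0=\Phi(\alpha,\gamma)f(\sO)$ and $V_\kappa=f(\Sg)$, it suffices to show that $V_t$ never decreases.

Consider a step that adds $j$ to $\sS$ and gains $\rho=f_j(\sS)$. Drop the index $t$ and write $+$ for $t+1$. Then
\begin{equation}\label{eq:step}
V_+-V=(1-p_+)\rho+p_+f_j(\sS\cup\sO)-(p-p_+)f_{\sO}(\sS).
\end{equation}
The greedy rule gives $\gamma f_{\sO}(\sS)\le\sum_{l\in\sO\setminus\sS}f_l(\sS)\le k\rho$. Because $ky-k_+y_+=1$, the number $\theta=k(y-y_+)$ equals $1$ if $j\notin\sO$ and $1-y_+$ if $j\in\sO$. The tangent to $\psi$ at $y_+$ therefore yields
\begin{align*}
(p-p_+)f_{\sO}(\sS)&\le\gamma(1-\alpha p_+)(y-y_+)f_{\sO}(\sS)\\
&\le\theta\,(1-\alpha p_+)\,\rho .
\end{align*}
The first two terms of~\eqref{eq:step} cover this amount. If $j\notin\sO$, they sum to at least $(1-\alpha p_+)\rho$ by curvature. If $j\in\sO$, they sum to $(1-p_+)\rho\ge(1-y_+)\rho=\theta\rho$.
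\end{proof}

\subsection{Spectral Bounds}
From now on $f$ is the objective in~\eqref{eq:problem}. Fix $\delta>0$ with $\tr\Delta_l\ge\delta$ for all $l$, and let
\begin{equation}\label{eq:constants}
\ug\triangleq\frac{\delta\,m}{M(M-m)},\qquad\oa\triangleq1-\ug .
\end{equation}
Theorem~1 of~\cite{vafaee2025} consists of the three assertions
\begin{gather}
f(\Sg)\ge\Phi(\alpha,\gamma)\,f(\So),\tag{A}\label{eq:A}\\
\gamma\ge\ug\quad\text{and}\quad\Phi(\alpha,\gamma)\ge\Phi(\oa,\ug),\tag{B}\label{eq:B}\\
\alpha\le\oa .\tag{C}\label{eq:C}
\end{gather}
Together, \eqref{eq:A} and~\eqref{eq:B} give the computable performance guarantee
\begin{equation}\label{eq:guarantee}
f(\Sg)\ge\frac{1}{\oa}\bigl(1-e^{-\oa\ug}\bigr)f(\So).
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\sR,\sS\subseteq\sU$ and $\Delta=\sum_{l\in\sR\setminus\sS}\Delta_l$. Then
\[
\frac{\tr\Delta}{M^2}\le f_{\sR}(\sS)\le\Bigl(\frac1m-\frac1M\Bigr)\rank\Delta .
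\]
\end{lemma}

\begin{proof}
Put $A=\Omega_{\sS}$, $B=A+\Delta$, and $P=A^{-1}-B^{-1}$. Then $f_{\sR}(\sS)=\tr P$ and $0\preceq P\preceq(1/m-1/M)I$. The identity $\Delta=APB$ gives $\rank P=\rank\Delta$, which proves the upper bound. Since $P\succeq0$, it also gives $\tr\Delta=\tr(PBA)\le\|BA\|_2\tr P\le M^2\tr P$.
\end{proof}

\begin{theorem}\label{thm:main}
Assertion~\eqref{eq:A} always holds. If
\begin{equation}\label{eq:rank}
\tr\Delta_l\ge\delta\,\rank\Delta_l\qquad\text{for all }l\in\sU,
\end{equation}
then~\eqref{eq:B} and~\eqref{eq:C} hold as well, and hence so does~\eqref{eq:guarantee}.
\end{theorem}

\begin{proof}
Assertion~\eqref{eq:A} is Proposition~\ref{prop:greedy}. Let $w_l=(1/m-1/M)\rank\Delta_l>0$. By Lemma~\ref{lem:gain}, condition~\eqref{eq:rank}, and subadditivity of the rank,
\[
f_l(\sS)\ge\ug\,w_l\quad(l\notin\sS),\qquad f_{\sR}(\sS)\le\sum_{l\in\sR\setminus\sS}w_l .
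\]
Summing the first inequality over $l\in\sR\setminus\sS$ gives $\gamma\ge\ug$. Taking $\sR=\{l\}$ shows that every marginal gain of $l$ lies in $[\ug w_l,w_l]$, so $\alpha\le1-\ug$. The monotonicity of $\Phi$ completes~\eqref{eq:B}.
\end{proof}

\begin{remark}
For rank-one matrices, where the interlacing step of~\cite{vafaee2025} is valid, \eqref{eq:rank} is exactly the hypothesis made there. In general one may take $\delta=\min_l\tr\Delta_l/\rank\Delta_l$. For the model of Section~\ref{sec:vision} this value is $1$, whereas~\cite{vafaee2025} allows $\min_l(2n_l-3)$.
\end{remark}

The larger value of $\delta$ can usually be kept in the performance guarantee, even though~\eqref{eq:C} may fail for it.

\begin{theorem}\label{thm:printed}
Let $q=m/M$. For matrices $\Delta_l$ of any rank,
\begin{equation}\label{eq:q}
\gamma\ge\frac{4q}{(1+q)^2},\qquad\alpha\le1-q^2,\qquad\Phi(\alpha,\gamma)\ge q .
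\end{equation}
Consequently, if $\delta\le M-m$, then~\eqref{eq:B} and~\eqref{eq:guarantee} hold without~\eqref{eq:rank}.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:missing}.
\end{proof}

The curvature bound in~\eqref{eq:q} is that of~\cite{kohara2020}, and the bound on $\gamma$ improves on $\gamma\ge q$. The condition on $\delta$ is mild. Since $\Omega_{\sU}-\Omega_\emptyset\preceq(M-m)I$, we have
\[
N\delta\le\tr(\Omega_{\sU}-\Omega_\emptyset)\le(M-m)\rank(\Omega_{\sU}-\Omega_\emptyset).
\]
In the vision model this rank is at most $3(T+1)$, so $N\ge3(T+1)$ is sufficient. For the horizon $T=13$ used in~\cite{vafaee2025}, this asks for $42$ candidates, and the experiments there extract up to $150$.

\section{Counterexamples}

We now show that the hypotheses added in Theorems~\ref{thm:main} and~\ref{thm:printed} cannot be removed.

\begin{proposition}\label{prop:sharp}
Assume only $\tr\Delta_l\ge\delta$ for all $l$, and fix $c>1$.
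\begin{enumerate}
\item Assertion~\eqref{eq:C} can fail with $\delta=c\min_l\tr\Delta_l/\rank\Delta_l$, even when $\delta\le M-m$.
\item Both~\eqref{eq:B} and~\eqref{eq:guarantee} can fail with $\delta=c(M-m)$.
\item The guarantee~\eqref{eq:guarantee} can fail with $0<\ug<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Omega_\emptyset=mI$, and let all $N\ge2$ matrices $\Delta_l$ equal one projector of rank $r\ge\delta$. Then $M=m+N$, and the $i$-th feature selected gains $r/((m+i-1)(m+i))$. Therefore
\[
\ug=\frac{\delta m}{N(m+N)},\qquad1-\alpha=\frac{m(m+1)}{(m+N-1)(m+N)} .
\]

1) Here $\tr\Delta_l/\rank\Delta_l=1$, and~\eqref{eq:C} is equivalent to $\delta\le N(m+1)/(m+N-1)$. For $m=1/N$, the right side tends to $1$ as $N\to\infty$. So~\eqref{eq:C} fails for $\delta=c$ and large $N$.

2) Take $N=2$ and $\delta=2c$. For large $m$ we get $\ug=cm/(m+2)>1\ge\gamma$. Then $\oa<0$ and $\Phi(\oa,\ug)>1$, so~\eqref{eq:guarantee} would have greedy beat the optimum.

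3) Let $\Omega_\emptyset=I$ and $\kappa=2$. Take projectors $\Delta_1,\Delta_2$ of rank four with $\Delta_1\Delta_2=0$, and $\Delta_3=\frac25(\Delta_1+\Delta_2)$. With $\delta=16/5$ and $M=12/5$ we get $\ug=20/21$. Greedy picks feature $3$ first, since $16/7>2$, and ends with the value $73/21$. The optimum is $f(\{1,2\})=4$. The ratio is $73/84$, whereas $\Phi(\oa,\ug)\ge20/21-1/42=78/84$.
\end{proof}

The projectors in the first two parts can be landmark matrices. For instance, two coincident landmarks seen in five frames, with $\Omega_\emptyset=I$, give $\delta=7$ and $\ug=7/6$. Nor is the theorem of~\cite{vafaee2025} rescued by requiring $\Omega_\emptyset$ to come from the IMU.

\begin{proposition}\label{prop:imu}
Assertion~\eqref{eq:C}, with $\delta=\min_l\tr\Delta_l$, fails for an instance in which $\Omega_\emptyset$ is generated by the IMU model and every $\Delta_l$ by the vision model.
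\end{proposition}

\begin{proof}
See Appendix~\ref{sec:missing}.
\end{proof}

\section{Concluding Remarks}
The greedy guarantee for the MSE objective follows from one monotone potential and one matrix identity. Its combinatorial part holds at full strength. Its spectral part is false as printed in~\cite{vafaee2025}, and becomes true when traces are divided by ranks. The printed performance bound remains valid whenever $\delta\le M-m$.

One case is left open. Our counterexamples to~\eqref{eq:B} and~\eqref{eq:guarantee} use a multiple of the identity for $\Omega_\emptyset$. We do not know whether these two statements can fail when $\delta>M-m$ and all matrices come from the IMU and vision models.

\appendix
\subsection{Missing Proofs}\label{sec:missing}

\subsubsection{Proof of Theorem~\ref{thm:printed}}
Let $\Delta=\sum_{l\in\sR\setminus\sS}\Delta_l$. Differentiating $\tr(\Omega_{\sS}+t\Delta)^{-1}$ in $t$ gives
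\begin{equation}\label{eq:integral}
f_{\sR}(\sS)=\int_0^1\tr\bigl((\Omega_{\sS}+t\Delta)^{-2}\Delta\bigr)\,dt .
\end{equation}
With $\sR=\{l\}$, every marginal gain of $l$ lies between $\tr\Delta_l/M^2$ and $\tr\Delta_l/m^2$. Hence $\alpha\le1-q^2$.

Next fix $l\in\sR\setminus\sS$ and $t\in[0,1]$, and put
\[
X=(\Omega_{\sS}+t\Delta)^{-1}\preceq Y=(\Omega_{\sS}+t\Delta_l)^{-1}.
\]
Let $u=1/M$, $v=1/m$, and $\gamma_0=4uv/(u+v)^2=4q/(1+q)^2$. Then
\[
X^2\preceq(u+v)X-uvI\preceq(u+v)Y-uvI\preceq Y^2/\gamma_0 .
\]
The first step is $(X-uI)(vI-X)\succeq0$, and the last is $(Y/\sqrt{\gamma_0}-\sqrt{uv}\,I)^2\succeq0$. This is the known Kantorovich-type inequality for squares~\cite{fujii1997,furuta1998}. It gives $\gamma_0\tr(X^2\Delta_l)\le\tr(Y^2\Delta_l)$. Integrating in $t$, summing over $l$, and applying~\eqref{eq:integral} on both sides, we obtain $\gamma\ge\gamma_0$.

By the properties of~\eqref{eq:Phi},
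\[
\Phi(\alpha,\gamma)\ge\gamma_0-\frac{(1-q^2)\gamma_0^2}{2}
=q+\frac{q(1-q)^2(3-q)}{(1+q)^3}\ge q .
\]
Finally, if $\delta\le M-m$, then $\ug\le q<1$ and $\oa>0$. Thus
\[
\gamma\ge\Phi(\alpha,\gamma)\ge q\ge\ug\ge\Phi(\oa,\ug).
\]
This proves~\eqref{eq:B}, and~\eqref{eq:guarantee} follows from Proposition~\ref{prop:greedy}.\hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:imu}}
Take $T=2$, constant identity attitude, and two coincident landmarks seen in all three frames along fixed, nonparallel bearings. By Section~\ref{sec:vision}, $\Delta_1=\Delta_2=GG^\top$, where $G\in\mathbb{R}^{27\times3}$ has orthonormal columns supported on the positions. Thus $\delta=3$.

Let $\Psi\in\mathbb{R}^{27\times9}$ map a first state to its trajectory under~\eqref{eq:imu}, and let $\Pi$ be the projector onto the range of $\Psi$. Any three positions determine exactly one such trajectory, and its velocities and biases are $\mathcal{O}(1/\tau)$ as $\tau\to\infty$. Hence $Z=G^\top\Pi G\to I$. Fix $\tau$ so large that $Z$ is invertible and $\tr Z^{-1}\le4$. Then fix the IMU noise so large that the information matrix of the IMU relations has norm at most $1/20$.

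Give the first state the prior information $\varepsilon\Psi^\top\Psi$, and let $\varepsilon\to0$. The covariance of the trajectory is
\[
P=\Omega_\emptyset^{-1}=\varepsilon^{-1}\Pi+C,
\]
where $C$, the covariance of the accumulated IMU noise, does not depend on $\varepsilon$. So $m=(1+o(1))\varepsilon$, and $M\le2.1$ for small $\varepsilon$. This gives
\[
\ug\ge3m/M^2\ge(0.68+o(1))\,\varepsilon .
\]

Put $X=G^\top PG$ and $Y=G^\top P^2G$, so that $\varepsilon X\to Z$ and $\varepsilon^2Y\to Z$. By the Woodbury identity, selecting $i$ landmarks has value $\tr\bigl((I/i+X)^{-1}Y\bigr)$. The first landmark therefore gains $(3+o(1))/\varepsilon$. The second gains
\[
\tfrac12\tr\bigl((I/2+X)^{-1}(I+X)^{-1}Y\bigr)\to\tfrac12\tr Z^{-1}\le2 .
\]
Hence $1-\alpha\le(2/3+o(1))\,\varepsilon<\ug$ for small $\varepsilon$, which contradicts~\eqref{eq:C}. By continuity, the strict inequality persists if the two landmarks are moved slightly apart.\hfill$\square$

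\end{document}
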